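\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{On Stability and Efficiency under the Common Ranking Property:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a hedonic game with common ranking property (HGCRP), finitely many agents are divided into coalitions, and the members of a coalition all receive the same utility. Caskurlu and Kizilkaya proved that every such game has a partition that is simultaneously Pareto optimal, core stable and individually stable. Their proof orders the sorted utility vectors lexicographically and uses one lemma for each of the three properties. We give a two-paragraph proof that needs no potential function. Whenever a deviation harms an agent, it benefits one of her former partners, and so a cycle of deviations and Pareto improvements could have no highest loss. The same argument gives a Pareto optimal and strongly individually stable partition in every finite hedonic game where the union of the agents' strict preferences is acyclic.
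\end{abstract}

\section{Introduction}
\label{sec:intro}

A \textit{hedonic game} asks how to divide a finite set of agents into coalitions when each agent cares only about who is in her own coalition. Farrell and Scotchmer \cite{partnerships} studied the case of partners who share their output equally, so that a single ranking of the coalitions describes the preferences of everyone. Such games are known as \textit{hedonic games with common ranking property} (HGCRP).

Three standard requirements on a partition are that no group wants to break away (core stability), that no agent wants to move to a coalition that would accept her (individual stability), and that no agent can be helped without harming another (Pareto optimality). In HGCRP, the first is met by repeatedly forming a best coalition among the remaining agents \cite{partnerships}. Suksompong \cite{suksompong} showed that the second is also met if ties go to larger coalitions. The third does not follow in this way. The greedy partition can be Pareto dominated, and passing to a dominating partition can destroy individual stability (see Example~\ref{ex:greedy}).

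Nevertheless, the main theorem of Caskurlu and Kizilkaya \cite[Theorem~1]{ck} states that the three requirements can always be met together. The conference version \cite{ciac} covers Pareto optimality and core stability, and the addition of individual stability is credited in \cite{ck} to Edith Elkind. The proof sorts the utilities of the agents and maximizes the resulting vector lexicographically. Three lemmas then show that a violation of any of the requirements would yield a larger vector. Two of them proceed by relabeling the agents and comparing the sorted vectors through an auxiliary unsorted one. The same potential function is used in \cite{heg} for a related class of games, and is invoked in \cite{bbw} for the convergence of individual deviations. We know of no earlier proof of the theorem by another method.

\medskip

\textbf{Our Contributions}

\medskip

Our main research question (RQ) concerns the role of this potential function.

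\medskip

\textbf{RQ1.} \textit{Can the existence theorem for HGCRP be read off the definitions, without constructing an order on the partitions?}

\medskip

The proof of Theorem~\ref{thm:main} shows that it can. If the theorem failed, deviations and Pareto improvements would run in a cycle. Consider the highest utility from which anybody falls on this cycle. As she falls, one of her partners rises above that utility, and the partner can never come back down. This argument treats the three requirements at once. It involves no sorting, relabeling, counting or induction, and it relies on no earlier result.

\medskip

Since the argument uses the common ranking only once, we also ask the following.

\medskip

\textbf{RQ2.} \textit{Does the same proof give more than the original theorem?}

\medskip

By Theorem~\ref{thm:acyclic}, it is enough that the union of the agents' strict preferences is acyclic. Moreover, core stability and individual stability can be replaced by the \textit{strong individual stability} of Aziz and Brandl \cite{sis}, which implies both.

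\medskip

The ingredients of our proof have precedents. The observation that a harmed agent has a partner who benefits appears inside the potential function arguments, in the proof of \cite[Lemma~2]{ck} for blocking coalitions and in that of \cite[Lemma~1]{heg} for single agents. Our point is that this observation suffices on its own. Closest in method is the work of Bonifacio, Inarra and Neme \cite[Theorem~2]{rings}, who turn a cycle of partitions into a cycle in the preferences, for blocking coalitions and preferences without ties. Brandt, Bullinger and Wilczynski \cite[Theorem~3.4]{bbw} rule out cycles in naturally single-peaked anonymous games by choosing an extremal coalition on the cycle. Finally, looking only at the extreme value among the utilities that change is the idea behind the discrimin order of decision theory (see \cite{discrimin}).

\section{Notation and Preliminaries}
\label{sec:notation}

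We follow the notation of \cite{ck}. An HGCRP instance $(N,U)$ consists of a finite set $N$ of agents and a real number $U(S)$ for each \textit{coalition}, i.e., each nonempty $S \subseteq N$. For a partition $\pi$ of $N$, we write $\pi(i)$ for the coalition of agent $i$. Her \textit{utility} is $U(\pi(i))$. When $\pi$ is replaced by $\pi'$, an agent \textit{gains} if her utility strictly increases, and \textit{loses} if it strictly decreases.

If the members of a coalition $S$ leave their coalitions in $\pi$ and form $S$, the result is denoted by $\pi_S$. Thus $S \in \pi_S$, and $\pi_S(j) = \pi(j) \setminus S$ for $j \notin S$. We call $\pi \to \pi'$ a \textit{step} in each of the following cases.

\begin{itemize}
\item[(P)] Some agent gains and no agent loses.
\item[(C)] $\pi' = \pi_S$ for a coalition $S$ all of whose members gain.
\item[(I)] $\pi' = \pi_S$ for $S = T \cup \{i\}$, where $T \in \pi \cup \{\emptyset\}$, agent $i \notin T$ gains, and no member of $T$ loses.
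\end{itemize}

In these terms, the usual definitions say that a partition is \textit{Pareto optimal}, \textit{core stable} or \textit{individually stable} if it admits no step of type (P), (C) or (I), respectively.

The next example shows that a step of one type can make a step of another type possible, so that the requirements cannot simply be enforced in turn.

\begin{example}
\label{ex:greedy}
Let $N = \{1,\dots,5\}$. Let $U$ be $2$ on $\{1\}$, $\{1,2\}$, $\{1,4\}$ and $\{2,3\}$, be $1$ on $\{4,5\}$, and be $0$ elsewhere. Consider the steps
\[
\{\{1,2\},\{3\},\{4,5\}\}
\;\xrightarrow{\text{(P)}}\;
\{\{1\},\{2,3\},\{4,5\}\}
\;\xrightarrow{\text{(I)}}\;
\{\{1,4\},\{2,3\},\{5\}\}.
\]
The first partition is a possible output of the greedy algorithm, and is core stable and individually stable. The second is the only partition that Pareto dominates it, and is not individually stable. The third has all three properties. Notice that in the last step agent $5$ loses while her partner, agent $4$, gains.
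\end{example}

\section{Existence of Efficient and Stable Partitions}
\label{sec:main}

We now prove the existence theorem by showing that steps cannot form a cycle.

\begin{theorem}[Caskurlu and Kizilkaya \cite{ck}]
\label{thm:main}
In any HGCRP instance $(N,U)$, some partition is simultaneously Pareto optimal, core stable and individually stable.
\end{theorem}

\begin{proof}
Every step $\pi \to \pi'$ has the following property:
\begin{equation}
\text{if an agent $j$ loses, then some member of $\pi(j)$ gains.} \tag{$*$}
\end{equation}
Indeed, if $j$ loses, then the step has type (C) or (I) and $j \notin S$. Since her coalition changes, some member of $\pi(j)$ lies in $S$. In type (C), every member of $S$ gains. In type (I), $\pi(j)$ is disjoint from $T$ because $j \notin T$, so this member is $i$, who gains.

Suppose that every partition admits a step. There are finitely many partitions, so some sequence of steps forms a cycle. Somebody gains in each step and returns to her old utility around the cycle, so the cycle contains a loss. Among all losses on the cycle, choose one that starts from the highest utility, say $t$. By $(*)$, a member of the loser's coalition gains in the same step. Being in that coalition, she also starts from $t$, and so she rises above $t$. Going around the cycle brings her back to $t$, which requires a loss that starts above $t$. This contradicts the choice of $t$.
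\end{proof}

\section{Acyclic Preferences and Group Deviations}
\label{sec:acyclic}

This section answers RQ2 and is not needed for Theorem~\ref{thm:main}. In a general hedonic game, each agent $i$ of a finite set $N$ has a complete and transitive preference relation $\succeq_i$ over the coalitions that contain her, with strict part $\succ_i$ and indifference part $\sim_i$. When $\pi$ is replaced by $\pi'$, she gains if $\pi'(i) \succ_i \pi(i)$ and loses if $\pi(i) \succ_i \pi'(i)$. The steps and solution concepts of Section~\ref{sec:notation} carry over with this reading.

We assume that the union of the relations $\succ_i$ has no directed cycle, including cycles of length two. By topological sorting, this is equivalent to the existence of a real-valued function $U$ on the coalitions such that
\begin{equation}
\label{eq:acyclic}
S \succ_i T \quad \Longrightarrow \quad U(S) > U(T) \qquad \text{for all coalitions $S,T$ and all } i \in S \cap T.
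\end{equation}
Every HGCRP instance satisfies \eqref{eq:acyclic}. The following example shows that other games do too.

\begin{example}
Three students form project groups, with grades $U(\{1,2\}) = 2$, $U(\{1,3\}) = U(\{2,3\}) = 1$, and $U(S) = 0$ otherwise. Students $2$ and $3$ rank groups by $U$. Student $1$ only needs to pass, and ranks them by $\min(U,1)$. Then \eqref{eq:acyclic} holds. However, no common ranking represents these preferences, since $\{1,2\} \succ_2 \{2,3\} \sim_3 \{1,3\} \sim_1 \{1,2\}$.
\end{example}

Following \cite{sis}, we also let several agents move at once to different destinations. That is, we allow steps $\pi \to \pi'$ of one more type.

\begin{itemize}
\item[(G)] There is a nonempty set $H \subseteq N$ such that
\begin{itemize}
\item[(a)] two agents outside $H$ are together in $\pi'$ exactly when they are together in $\pi$;
\item[(b)] every member of $H$ gains;
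\item[(c)] no agent whose coalition in $\pi'$ meets $H$ loses.
\end{itemize}
\end{itemize}

A partition is \textit{strongly individually stable} if it admits no step of type (G). Types (C) and (I) are special cases, with $H = S$ and $H = \{i\}$, so such a partition is both core stable and individually stable.

\begin{theorem}
\label{thm:acyclic}
In a finite hedonic game that satisfies \eqref{eq:acyclic}, every sequence of steps of types \textup{(P)} and \textup{(G)} is finite. In particular, some partition is both Pareto optimal and strongly individually stable.
\end{theorem}

\begin{proof}
Property $(*)$ is vacuous for type (P). If $j$ loses in a step of type (G), then $\pi'(j)$ is disjoint from $H$ by (c), so $\pi'(j) = \pi(j) \setminus H$ by (a). Since her coalition changes, $\pi(j)$ contains a member of $H$, who gains by (b). Thus $(*)$ holds for every step.

An infinite sequence of steps contains a cycle. Somebody gains in each step and later returns to her old coalition, so the cycle contains a loss. Among all losses on the cycle, choose one for which the loser's coalition $C$ before the step has the largest value $U(C)$. By $(*)$, some $i \in C$ gains in the same step. Going around the cycle brings $i$ back to $C$, so she loses at some later step. Just before the first such step, her coalition $D$ still satisfies $D \succ_i C$. Then $U(D) > U(C)$ by \eqref{eq:acyclic}, which contradicts the choice of $C$.

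Hence, taking steps for as long as possible from any partition leads to a partition that admits no step of type (P) or (G).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We derived the existence of a Pareto optimal, core stable and individually stable partition in HGCRP from a single fact: an agent who loses in a step has a partner who gains. The same fact gives Pareto optimality together with strong individual stability whenever the union of the strict preferences is acyclic. Our argument concerns existence and termination, and gives no polynomial bound on the number of steps. Finding such a partition is {\bf NP-hard} already for HGCRP instances given by individually rational coalition lists \cite{ck}.

\end{document}
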